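# Sharp Capacity Bounds for Saturated Linear Recurrent Neural Networks with a Negative Minor or without Self-Excitation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Botelho showed that an $n$-cell saturated linear network without input has at most $3^n-2^n+1$ isolated stationary configurations, and characterized equality by signs of determinants. Allowing a constant input, we find the exact maximum capacity when a principal minor of any given order has the wrong sign. We also find the exact maximum for inhibitory networks and, for all large $n$, for arbitrary networks without self-excitation. In the last case the extremal networks are shown to be essentially inhibitory.

## 1 Introduction

A recurrent neural network stores information in the configurations that its dynamics leaves unchanged. Their number is the capacity of the network. A saturated linear cell can be silent, saturated, or in its linear range, so $n$ cells offer $3^n$ activity patterns. The question is how many of these can be stationary at once, and how the answer depends on the weight matrix $\mathbf W$.

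For networks without input, Botelho [1] proved the sharp bound $3^n-2^n+1$ and characterized equality by determinantal conditions. These include $\det(\mathbf W-\mathbf I)\ge0$ and sign conditions on all the principal minors of $\mathbf W-\mathbf I$. In particular every cell must be *self-exciting*, that is, $\omega_{ii}>1$. The characterization does not say how much capacity is lost when a condition fails. Yet a condition fails as soon as one cell is inhibitory or lacks a self-connection.

Later work gives sufficient conditions, based on strong self-excitation, for $3^n$ equilibria in networks with input [2]. It also gives polynomial bounds when the weights have fixed rank [9]. The closest results we know without self-connections concern stable states of symmetric networks: the bound $\binom n{\lfloor n/2\rfloor}$ holds for binary cells [10] and for threshold-linear cells [3]. Here we count all stationary configurations and assume no symmetry.

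The answers are expressed through the numbers

$$\Delta_n=\sum_{j=0}^n\binom nj2^{\min(j,\,n-j)}=1,\ 2,\ 6,\ 14,\ 42,\ 102,\dots\qquad(n=0,1,2,\dots),$$

which have order $(2\sqrt2)^n/\sqrt n$.

First, we prove that the maximum capacity of a network in which $\mathbf W-\mathbf I$ has a negative principal minor of order $k$ is exactly $3^n-2^k\Delta_{n-k}$. Thus a single self-weight below $1$ raises the loss from about $2^n$ patterns to about $2.83^n$. Without input, the maximum under $\det(\mathbf W-\mathbf I)<0$ is exactly $3^n-2^{n+1}+2$.

Next, we prove that when all self-weights are below $1$ the maximum is exactly $3^n-\Delta_n$. This holds for every $n$ if the connections are inhibitory, and for all sufficiently large $n$ if they are arbitrary. We do not compute how large $n$ must be. All our upper bounds apply to the input-free model of [1], but the examples attaining $3^n-2^k\Delta_{n-k}$ and $3^n-\Delta_n$ use an input.

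Several ingredients are classical. Counting the faces that a hyperplane misses by their top and bottom vertices is a standard argument; see Khovanskii [6] and, for the edges of a cube, O'Neil [8]. The link between principal minors and sign-reversed vectors goes back to Fiedler and Pták [5]. The example in Section 4 is a $k$-winners-take-all circuit [7]. We also use the sunflower lemma [4].

## 2 Basic Definitions and Notation

Let $\mathbf N=\{1,\dots,n\}$. A network with weights $\mathbf W=[\omega_{ij}]$ and input $b\in\mathbb R^n$ acts on $[0,1]^n$ by

$$T(x)=\sigma(\mathbf Wx+b),\qquad \sigma(t)=\min(1,\max(0,t)),$$

with $\sigma$ applied to each coordinate. The model of [1] is the case $b=0$. We write

$$\mathbf M=[m_{ij}]=\mathbf W-\mathbf I,\qquad f(x)=\mathbf Mx+b,$$

and we often specify a network by giving $f$. The all-ones matrix is $\mathbf J$. A configuration $x$ is *stationary*, $T(x)=x$, exactly when for every $i$

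$$x_i>0\ \Rightarrow\ f_i(x)\ge0,\qquad\qquad x_i<1\ \Rightarrow\ f_i(x)\le0. \tag{1}$$

**Definition 2.1** *The* **capacity** *of a network is the number of its isolated stationary configurations.*

This agrees with [1] whenever there are finitely many stationary configurations.

**Definition 2.2** *A word $s\in\{0,*,1\}^n$ determines the* **face** *on which $x_i=s_i$ if $s_i\ne*$, and $0<x_i<1$ if $s_i=*$. A face is* **occupied** *if it contains a stationary configuration, and* **empty** *otherwise.*

The $3^n$ faces partition the cube. By (1), the stationary configurations in a face form a convex set. Hence the capacity is at most the number of occupied faces.

We identify a vertex $v$ with the set of its coordinates equal to $1$, and write $v+j$ for $v\cup\{j\}$. Vectors are compared coordinatewise. The *bottom* and *top* of a face are the vertices obtained by replacing its stars by $0$ and by $1$, respectively. Let $L(v)$ be the set of faces with top $v$, and $U(v)$ the set of faces with bottom $v$. These have $2^{|v|}$ and $2^{n-|v|}$ members. If $\mu(v)$ is the smaller of the two numbers, then $\Delta_n=\sum_v\mu(v)$.

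Two operations preserve the capacity and the number of empty faces.

* *Reflecting* cell $j$ replaces $x_j$ by $1-x_j$ and $f_j$ by $-f_j$. It changes the signs of the off-diagonal entries in row $j$ and column $j$ of $\mathbf M$.
* *Rescaling* multiplies some $f_i$ by a positive number. It can turn any self-weight $\omega_{ii}<1$ into $\omega_{ii}=0$.

**Lemma 2.1** *Let $V_t$ be the set of vertices with $\big||v|-n/2\big|\le t$.*

*(a) For $n\geq1$, $\ 2\Delta_{n-1}\le\Delta_n\le3\Delta_{n-1}$.*

*(b) $\Delta_n$ has order $2^{n/2}\binom n{\lfloor n/2\rfloor}$, and $\sum_{v\notin V_t}\mu(v)\le6\cdot2^{-t}\Delta_n$.*

*(c) Put $h=\lfloor (n-1)/2\rfloor$, and call a word with $p$ ones and $q$ stars* **cut** *if $p\le h<p+q$. Exactly $\Delta_n$ words are not cut.*

Proof: A vertex $u$ of the $(n-1)$-cube extends to two vertices of the $n$-cube. One has weight $\mu(u)$, and the other has weight $\mu(u)$ or $2\mu(u)$. This gives (a).

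For (b), one middle layer gives $\Delta_n\ge2^{(n-1)/2}\binom n{\lfloor n/2\rfloor}$. The upper estimates follow by bounding every binomial coefficient by the middle one and summing geometric series.

A word is not cut when its top has size at most $h$ or its bottom has size greater than $h$. These cases are exclusive, and they account for $\sum_{|v|\le h}2^{|v|}+\sum_{|v|>h}2^{n-|v|}=\Delta_n$ words. ◇

## 3 Networks with a Negative Minor

We begin with a way of producing empty faces. For $K\subset\mathbf N$, let $L_K(v)$ consist of the faces in $L(v)$ with a star at every cell of $K\cap v$. Let $U_K(v)$ consist of the faces in $U(v)$ with a star at every cell of $K\setminus v$.

**Lemma 3.1** *Let $K\ne\emptyset$ and $\varphi=\sum_{i\in K}\xi_if_i$ with all $\xi_i>0$. Suppose that $\varphi$ is nonincreasing in every coordinate and strictly decreasing in those of $K$. At each vertex $v$ select the family*

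$$L_K(v)\ \text{ if }\varphi(v)>0,\text{ or if }\varphi(v)=0\text{ and }K\cap v\ne\emptyset;\qquad U_K(v)\ \text{ otherwise.}$$

*The selected families are pairwise disjoint and consist of empty faces. Together they contain at least $2^{|K|}\Delta_{n-|K|}$ faces.*

Proof: On a face of $L_K(v)$ we have $\varphi\ge\varphi(v)$, strictly if $K\cap v\ne\emptyset$. So $\varphi>0$ there when this family is selected. On the other hand, $x_i<1$ for all $i\in K$ on such a face, so (1) would give $\varphi\le0$ at a stationary configuration. The face is therefore empty.

If $U_K(v)$ is selected, then either $\varphi(v)<0$, or $\varphi(v)=0$ and $K\setminus v\neq\emptyset$. In both cases $\varphi<0$ on its faces, whereas (1) would give $\varphi\ge0$.

Two selected families of the same kind have different tops or different bottoms. Two of different kinds are separated by the sign of $\varphi$. Finally, the family at $v$ has at least $2^{\min(|u|,\,n-|K|-|u|)}$ members, where $u=v\setminus K$. Summing over $v$ gives the count. ◇

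**Theorem 3.1** *Let $1\le k\le n$. If a principal $k\times k$ submatrix of $\mathbf W$ has a real eigenvalue less than $1$, and in particular if $\mathbf W-\mathbf I$ has a negative principal minor of order $k$, then the capacity is at most*

$$3^n-2^k\Delta_{n-k}.$$

*For all $n$ and $k$, this value is attained by a network with a negative principal minor of order $k$ and finitely many stationary configurations.*

Proof: A real matrix with negative determinant has a negative eigenvalue, so the second hypothesis implies the first.

Let $\xi$ be a real left eigenvector of the corresponding submatrix of $\mathbf M$, with eigenvalue $-\lambda<0$. Let $K$ be its support, so that $1\le|K|\le k$. For $j\in K$, the coefficient of $x_j$ in $\varphi=\sum\xi_if_i$ is $-\lambda\xi_j$. Reflect the cells of $K$ with $\xi_j<0$, and the cells outside $K$ whose coefficient in $\varphi$ is positive. Lemma 3.1 now gives at least $2^{|K|}\Delta_{n-|K|}$ empty faces. By Lemma 2.1(a), this number is at least $2^k\Delta_{n-k}$.

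For sharpness, take $K=\{1,\dots,k\}$, $h=\lfloor(n-k-1)/2\rfloor$, and $\varepsilon>0$ small in terms of $n$. Put

$$z=\frac1k\sum_{i\in K}x_i,\qquad \gamma=\sum_{j\notin K}x_j-h-\tfrac12-\varepsilon z,$$

$$f_i=x_i-z+\varepsilon\gamma\quad(i\in K),\qquad f_j=x_j-\varepsilon-(1-2\varepsilon)z\quad(j\notin K). \tag{2}$$

The submatrix of $\mathbf M$ on $K$ is $\mathbf I-(1+\varepsilon^2)\mathbf J/k$. Its determinant is $-\varepsilon^2$.

Fix the word outside $K$, with $p$ ones and $q$ stars. Since $\varepsilon+(1-2\varepsilon)z$ always lies in $(0,1)$, conditions (1) hold outside $K$ exactly when the starred cells take this value. Then $\gamma$ becomes a nonconstant affine function of $z$. The number $\gamma(0)$ has the sign of $p-h-\frac12$, and $\gamma(1)$ has the sign of $p+q-h-\frac12$. Put $\psi(z)=z-\varepsilon\gamma(z)$.

Let the word on $K$ have $a$ ones and $c<k$ stars. Its starred cells must take the value $\theta$ determined by

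$$\theta=\psi\big((a+c\theta)/k\big),$$

and the face is occupied if $0<\theta<1$. The right side has slope less than $1$ in $\theta$. So $\theta$ is unique, and $0<\theta<1$ is equivalent to the two inequalities $\psi(a/k)>0$ and $\psi((a+c)/k)<1$. The first holds if the word on $K$ contains a $1$ or if $\gamma(0)<0$. The second holds if it contains a $0$ or if $\gamma(1)>0$.

For the word with $k$ stars, the condition is that all cells of $K$ equal the zero of $\gamma$ and that this zero lies in $(0,1)$.

Consequently, if the outer word is cut, all $3^k$ words on $K$ give occupied faces. If it is not cut, then $\gamma(0)$ and $\gamma(1)$ have the same sign, and at least $3^k-2^k$ words do. No face holds more than one stationary configuration. Lemma 2.1(c) gives capacity at least $3^n-2^k\Delta_{n-k}$. ◇

Since $2^k\Delta_{n-k}\ge2^n$, Botelho's number $3^n-2^n+1$ is also a threshold for networks with input. Any network that reaches it has no negative principal minor, while a network of capacity $3^n-2^n$ can have one.

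**Example:** Take $k=1$ in (2) and rescale so that $\omega_{11}=0$. The result consists of $n-1$ excitatory cells and one inhibitory interneuron. Hence $3^n-2\Delta_{n-1}$ is the exact maximum for networks in which each cell's outgoing weights have one sign and at least one cell is inhibitory.

For the full determinant we can also give the exact answer in the input-free model.

**Theorem 3.2** *If $b=0$ and $\mathbf W$ has a real eigenvalue less than $1$, the capacity is at most $3^n-2^{n+1}+2$. This value is attained with $b=0$ and $\det(\mathbf W-\mathbf I)<0$.*

Proof: Suppose $x\ne0$ is stationary and has no coordinate equal to $1$. By (1), the segment from $0$ to $x$ is stationary, as observed in [1, Lemma 3.1]. So the $2^n-1$ faces other than the origin whose words contain no $1$ contribute nothing to the capacity.

Take a left eigenvector $\xi$ of $\mathbf M$ with eigenvalue $-\lambda<0$ and support $K$, and put $r=n-|K|$. Here $\varphi(x)=-\lambda\,\xi\cdot x$ vanishes at the origin and depends only on the cells of $K$. Reflect as before and apply Lemma 3.1. The selection depends only on $v\cap K$, so exactly $2^{|K|}3^r$ faces are selected.

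Suppose that a face selected at $v$ has no letter $1$ in the original coordinates. Then the original origin $o$ lies in its closure. In the reflected coordinates, either $o\le v$ and $\varphi(v)\ge0$, or $o\ge v$ and $\varphi(v)\le0$. As $\varphi(o)=0$, strict monotonicity forces $o$ and $v$ to agree on $K$. This determines the word on $K$, so there are at most $2^r$ such faces.

The number of faces contributing nothing is thus at least

$$2^n-1+2^{|K|}3^r-2^r\ \ge\ 2^{n+1}-2,$$

where we used $3^r-2^r\ge2^r-1$.

For sharpness, let $\mathbf M=(n-\frac12)\mathbf I-\mathbf J$. Its determinant is negative. None of its principal minors vanishes, so each face holds at most one stationary configuration. A word with $a\ge1$ ones, $c$ stars and at least one zero is occupied, with the starred cells equal to $a/(n-\frac12-c)\in(0,1)$. There are $3^n-2^{n+1}+1$ such words, and the origin is also stationary. ◇

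## 4 Networks without Self-Excitation

Throughout this section $\omega_{ii}<1$ for every $i$, so $\mathbf M$ has a negative diagonal. We first treat networks with inhibitory connections, allowing one exceptional cell. We then show that every large network of sufficiently high capacity has this form after reflections.

**Lemma 4.1** *If all entries of $\mathbf M$ outside one column are nonpositive, there are at least $\Delta_n$ empty faces.*

Proof: Let the exceptional column be the last. Write faces as $(F,c)$, where $F$ is a face of the $(n-1)$-cube and $c\in\{0,*,1\}$. We first note:

$$\text{if }(x,1)\text{ and }(y,1)\text{ are stationary and }x\le y,\text{ then }x=y. \tag{3}$$

Indeed, $x_i<y_i$ would give $f_i(y,1)<f_i(x,1)\le0\le f_i(y,1)$.

Let $B$ be the set of vertices $u$ of the $(n-1)$-cube such that $u\le y$ for some stationary $(y,1)$. It is closed under taking subsets. If $u\in B$ and $F\in L(u)$, then $f_n>f_n(y,1)\ge0$ on the face $(F,*)$, so that face is empty.

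Assign a family of faces to each vertex $u$ as follows.

1. If $u\notin B$, take all $(F,1)$ with $F\in U(u)$.
2. If $u\in B$ and $(u,1)$ is not stationary, take all $(F,*)$ and $(F,1)$ with $F\in L(u)$.
3. If $(u,1)$ is stationary, take $(u,*)$ and all $(F,1)$ with $F\in U(u)$, $F\ne u$.

These faces are empty, by the definition of $B$, by (3), and by the preceding paragraph.

The families are disjoint. A face $(F,*)$ determines $u$ as the top of $F$. For a face $(F,1)$, the bottom of $F$ is outside $B$ in case 1, and the top of $F$ is in $B$ in case 2. In case 3 the bottom is in $B$ and, by (3), the top is not. So the face determines the case, and then $u$.

The family of $u$ has at least $2^{\min(|u|+1,\,n-1-|u|)}$ members. Summing gives at least $\sum_{v\ni n}\mu(v)=\Delta_n/2$ empty faces. Each of them either ends in $1$, or ends in $*$ and has $f_n>0$.

Reflecting all cells leaves $\mathbf M$ unchanged. The same argument therefore gives $\Delta_n/2$ empty faces that end in $0$, or end in $*$ and have $f_n<0$. The two collections are disjoint. ◇

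**Theorem 4.1** *For every $n$, the maximum capacity of a network with $\omega_{ii}<1$ and $\omega_{ij}\le0$ for $i\ne j$ is $3^n-\Delta_n$.*

Proof: Lemma 4.1 gives the upper bound. For the lower bound, let $h=\lfloor(n-1)/2\rfloor$ and

$$\omega_{ii}=0,\qquad\omega_{ij}=-2\quad(i\ne j),\qquad b_i=2h+\tfrac12. \tag{4}$$

Then $f_i=x_i-\theta$ with $\theta=2\sum_jx_j-2h-\frac12$. On a face with $p$ ones and $q\ge1$ stars, the starred cells must equal $\theta$. This gives

$$\theta=\frac{2(h-p)+1/2}{2q-1}.$$

The face is occupied exactly when $0<\theta<1$, that is, when $p\le h<p+q$. No face holds two stationary configurations, and Lemma 2.1(c) finishes the proof. ◇

We now remove the assumption on the signs.

**Theorem 4.2** *There is an $n_0$ such that, for $n\ge n_0$, the maximum capacity of an $n$-cell network with all $\omega_{ii}<1$ is*

$$3^n-\Delta_n.$$

*If a network attains it, then after suitable reflections all weights $\omega_{ij}$ with $i\ne j$ are negative, except possibly those leaving one cell when $n$ is even.*

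Proof: Consider a network with all $\omega_{ii}<1$ and at most $\Delta_n$ empty faces. We show that, for large $n$, it has the stated sign pattern. Lemma 4.1 and the network (4) then give the theorem. All limits below are taken as $n\to\infty$ and are uniform over such networks.

**Step 1. Any two rows have almost equal or almost opposite signs.**

Let $\epsilon_{ij}$ be the sign of $m_{ij}$, with zero counted as $-1$, and put $d=1001$. We claim that any two rows of $[\epsilon_{ij}]$ agree in at most $d$ places or disagree in at most $d$ places.

Suppose rows $i$ and $i'$ violate this. Choose sets $P$ and $Q$ of $1000$ cells each, avoiding $i$ and $i'$, such that the rows agree on $P$ and disagree on $Q$. Give the letters $0,*,1$ the values $\ell=-1,0,1$. For a word $s$ put

$$\chi_i(s)=\Big(\sum_{j\in P}\epsilon_{ij}\ell(s_j)\Big)\Big(\sum_{j\in Q}\epsilon_{ij}\ell(s_j)\Big),$$

and define $\chi_{i'}$ likewise. Then $\chi_{i'}=-\chi_i$.

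Temporarily reflect the cells $j$ with $\epsilon_{ij}=1$. This turns $\chi_i$ into $(\sum_P\ell(s_j))(\sum_Q\ell(s_j))$, and Lemma 3.1 applies with $K=\{i\}$ and $\varphi=f_i$. For each vertex $u$ of the cube on $\mathbf N\setminus\{i\}$, it supplies two families of empty faces. Each is $L(u)$ or $U(u)$ with one letter inserted at $i$, and all the families are disjoint.

Let $e_L(u)$ and $e_U(u)$ be the fractions of $L(u)$ and $U(u)$ on which $\chi_i\le0$. The number of empty faces with $\chi_i>0$ is at least

$$2\sum_u\mu(u)\big(1-e_L(u)-e_U(u)\big). \tag{5}$$

Choose $u$ with probability $\mu(u)/\Delta_{n-1}$. This law is invariant under permutations, and $|u|/n\to\frac12$ in probability by Lemma 2.1(b). Hence the coordinates of $u$ in $P\cup Q$ converge in law to independent fair bits.

For a uniform face in $L(u)$, the values $\ell(s_j)$ on $P\cup Q$ therefore converge to independent variables of mean $-\frac14$ and variance below $1$. For $U(u)$ the mean is $\frac14$. By Chebyshev's inequality, a sum of $1000$ such variables fails to have the sign of its mean with probability at most $0.016$. So, for large $n$, both $e_L$ and $e_U$ have expectation below $1/20$, and (5) is at least $1.8\,\Delta_{n-1}$.

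Row $i'$ likewise gives $1.8\,\Delta_{n-1}$ empty faces with $\chi_i<0$. The total exceeds $3\Delta_{n-1}\ge\Delta_n$, a contradiction.

**Step 2. Choice of coordinates.**

By Step 1, for each $i$ there is a set $D_i$ of at most $d$ cells such that, up to an overall sign, row $i$ of $[\epsilon_{ij}]$ is row $1$ with the signs on $D_i$ reversed. At least $n/(d+1)$ of the sets $D_i\cup\{i\}$ are distinct.

The sunflower lemma [4] states that, among more than $s!(r-1)^s$ distinct sets of size $s$, there are $r$ whose pairwise intersections all coincide. So there is a set $R$ of cells, with $|R|\to\infty$, such that the sets $D_i\cup\{i\}$, $i\in R$, have a common pairwise intersection $C$. Discard from $R$ the cells of $C$. Then $C\subset D_i$ for all $i\in R$.

Reverse the signs of row $1$ on $C$, and reflect the cells at which the resulting vector is positive. Define

$$E_i=(D_i\cup\{i\})\setminus C\quad(i\in R),\qquad E_i=D_i\cup C\cup\{i\}\quad(i\notin R).$$

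Then $i\in E_i$ and $|E_i|\le2d+1$. The sets $E_i$ with $i\in R$ are pairwise disjoint.

In the new coordinates, the entries $m_{ij}$ with $j\notin E_i$ are all nonpositive or all nonnegative. Call row $i$ *falling* in the first case and *rising* otherwise. Keeping at least half of $R$, we may assume that its rows are all of the same kind. Put $\eta=2^{-2d-1}$.

**Step 3. At most central vertices, one of $L(v)$ and $U(v)$ is almost entirely empty.**

Let $\alpha(v)$ and $\beta(v)$ be the occupied fractions of $L(v)$ and $U(v)$. We claim that, for each fixed $t$,

$$\sum_{v\in V_t}\alpha(v)\beta(v)\mu(v)=o(\Delta_n). \tag{6}$$

Choose a uniformly random set $Z\subset\mathbf N$. The face in $L(v)$ with stars on $Z\cap v$ and the face in $U(v)$ with stars on $Z\setminus v$ are independent and uniform. So both are occupied with probability $\alpha(v)\beta(v)$. In that event they contain stationary configurations $x^-\le v\le x^+$.

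*Case 1. The rows in $R$ are falling.* If $Z\cap E_i=\{i\}$, then $x_i^-<x_i^+$ and $f_i(x^+)<f_i(x^-)$, contrary to (1). For $i\in R$ these events are independent and have probability at least $\eta$. Hence $\alpha(v)\beta(v)\le(1-\eta)^{|R|}$, which gives (6).

*Case 2. The rows in $R$ are rising.* Say that $i$ is *satisfied* at $v$ if the $i$-th condition in (1) holds at $v$. If $Z\cap E_i=\emptyset$, then $x_i^-=v_i=x_i^+$ and $f_i(x^-)\le f_i(v)\le f_i(x^+)$. So $i$ is satisfied at $v$. Therefore

$$\alpha(v)\beta(v)\le(1-\eta)^{\nu(v)},$$

where $\nu(v)$ is the number of cells of $R$ not satisfied at $v$. It remains to show that $\nu(v)$ is usually large.

Let $i,j\in R$ be distinct and not in a vertex $u$. Since $j\notin E_i$, we have

$$f_i(u+i)<f_i(u)\le f_i(u+j).$$

So if $i$ is satisfied at $u+i$, it is not satisfied at $u+j$.

Fix an integer $s$ and a layer $|v|=k$ of $V_t$. Count the pairs $(v,i)$ in which $v$ lies in this layer, $\nu(v)\le s$, and $i\in R\cap v$ is satisfied at $v$. By the last observation, each $u=v\setminus\{i\}$ arises from at most $s+1$ pairs. Each $v$ with $\nu(v)\le s$ and $|R\cap v|\ge|R|/3$ occurs in at least $|R|/3-s$ pairs. The number of such $v$ is thus at most

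$$\frac{s+1}{|R|/3-s}\binom n{k-1}=o\!\left(\binom nk\right).$$

By Chebyshev's inequality, the vertices with $|R\cap v|<|R|/3$ also form a vanishing fraction of the layer. As $s$ is arbitrary, (6) follows.

**Step 4. The other family is almost entirely occupied.**

A face whose top and bottom both lie in $V_t$ has at most $2t$ stars. There are $O(n^{2t}2^n)=o(\Delta_n)$ such faces. Counting empty faces by their tops and bottoms therefore gives

$$\sum_{v\in V_t}\Big[(1-\alpha)2^{|v|}+(1-\beta)2^{n-|v|}\Big]\le\Delta_n+o(\Delta_n).$$

The bracket equals $(1-\alpha\beta)\mu+\rho$, where

$$\rho=(1-\alpha)(1-\beta)\mu+(1-\alpha)(2^{|v|}-\mu)+(1-\beta)(2^{n-|v|}-\mu)\ge0.$$

By (6) and Lemma 2.1(b), $\sum_{V_t}\rho\le(6\cdot2^{-t}+o(1))\Delta_n$. Since $\rho\ge0$ and $t$ is arbitrary,

$$\sum_{v\in V_2}\rho(v)=o(\Delta_n). \tag{7}$$

Call $v$ *low* if $\beta(v)>1-\eta$, and *high* if $\alpha(v)>1-\eta$. Call $v\in V_2$ *exceptional* if one of the following holds:

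* $v$ is neither low nor high;
* $|v|<n/2$ and $v$ is not low;
* $|v|>n/2$ and $v$ is not high.

An exceptional vertex has $\rho(v)\ge\eta^2\mu(v)$. By (7), the exceptional vertices form a vanishing fraction of each layer of $V_2$.

Let $j\ne l$ be any two cells. A fraction $\frac14+o(1)$ of the layer $|v|=\lceil n/2\rceil-1$ avoids both. So we can choose such a $v$ for which none of $v$, $v+j$, $v+j+l$ is exceptional. Then

$$v\text{ is low},\qquad v+j\text{ is low or high},\qquad v+j+l\text{ is high}. \tag{8}$$

If $n$ is odd, $v+j$ is high.

**Step 5. The signs of the weights.**

Suppose $v$ is low. Prescribing which cells of $E_i\setminus v$ carry a star leaves at least a fraction $\eta$ of $U(v)$. So some occupied face of $U(v)$ obeys any such prescription. The same is true of $L(v)$ and $E_i\cap v$ when $v$ is high.

Let row $i$ be falling and let $v$ be low. Choose an occupied face in $U(v)$ with no star in $E_i\setminus\{i\}$, and with a star at $i$ if $i\notin v$. A stationary configuration $x$ in it has $x_i>0$. Thus $f_i(v)\ge f_i(x)\ge0$, and the first inequality is strict if $i\notin v$. The argument for high vertices is symmetric. For a falling row we obtain

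$$\begin{aligned}v\text{ low}&\ \Rightarrow\ f_i(v)\ge0,\text{ strictly if }i\notin v;\\ v\text{ high}&\ \Rightarrow\ f_i(v)\le0,\text{ strictly if }i\in v.\end{aligned} \tag{9}$$

For a rising row, faces with no star in $E_i$ give in the same way

$$v\text{ low},\ i\notin v\ \Rightarrow\ f_i(v)\le0;\qquad v\text{ high},\ i\in v\ \Rightarrow\ f_i(v)\ge0. \tag{10}$$

Call a cell $l$ *active* if there is a low vertex $v\not\ni l$ with $v+l$ high. By (8), at least one of any two cells is active. So at most one cell is inactive, and none is when $n$ is odd.

The row of an active cell $l$ is falling, because otherwise (10) would give $m_{ll}=f_l(v+l)-f_l(v)\ge0$. Moreover, for every falling row $i\ne l$, (9) gives

$$m_{il}=f_i(v+l)-f_i(v)<0.$$

This proves the required sign pattern unless there is an inactive cell $l$ with a rising row. In that case, for each $j\ne l$, (8) and (10) give

$$m_{lj}+m_{ll}=f_l(v+j+l)-f_l(v)\ge0,$$

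so $m_{lj}>0$. Reflecting cell $l$ makes its row negative and affects the other rows only in column $l$. ◇

When $\mathbf M$ has a negative diagonal, (1) is also the equilibrium condition of a game in which player $i$ chooses $x_i\in[0,1]$ and has a quadratic payoff that is strictly concave in $x_i$. Theorem 4.2 therefore gives the maximum number of isolated Nash equilibria of such games for large $n$.

Two cases remain open. For $n<n_0$ and arbitrary signs, our results place the maximum between $3^n-\Delta_n$ and $3^n-2\Delta_{n-1}$. Without input we do not know the exact maximum. The next example shows that the loss is still an exponentially small fraction of $3^n$ in that case.

**Example:** Split the cells into sets $P$ and $Q$ of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. Put $z=\frac1n\sum_jx_j$ and $\tau=\sum_Px_j-\sum_Qx_j$. Let

$$f_i=x_i-z-\tau\quad(i\in P),\qquad f_i=x_i-z+\tau\quad(i\in Q).$$

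Then $b=0$ and $m_{ii}=-1/n$. On a face, the starred cells must equal $z\pm\tau$. Substituting into the definitions of $z$ and $\tau/n$ gives two linear equations in $z$ and $\tau$. As $n\to\infty$ and the letter frequencies in $P$ and $Q$ tend to $\frac13$, these tend to the nonsingular system

$$z=\tfrac13+\tfrac z3,\qquad 0=\tfrac\tau3.$$

So for large $n$, and frequencies within a fixed small distance of $\frac13$, there is a unique solution and it has $0<z\pm\tau<1$. The resulting stationary configuration is isolated, because $f_i\ne0$ at its unstarred cells. By Hoeffding's inequality, the capacity is $3^n-O(c^n)$ for some $c<3$.

### 4.1 Overall Dynamics

The networks of maximum capacity in [1] store their $2^n-1$ stable configurations at vertices. The extremal network (4) behaves differently, since none of its vertices is stationary.

Near a stationary configuration of (4) with $q$ starred cells, $T$ is affine. Its derivative has zero rows at the unstarred cells and the block $2\mathbf I-2\mathbf J$ on the starred ones. For $q\ge2$ this block has the eigenvalue $2$. For $q=1$ the derivative is nilpotent, and all nearby configurations reach the stationary one in two steps.

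The asymptotically stable stationary configurations are therefore exactly those on the cut edges. There are $(n-h)\binom nh$ of them, a number of order $\sqrt n\,2^n$.
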